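\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_\infty}

\begin{document}
\title{Removing the design effect: optimal inference from large clusters under the density ratio model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $n$ clusters of correlated observations, standard estimators have errors of order $n^{-1/2}$, whatever the cluster size $d$. We show that this barrier can be broken when the marginal distributions of several clustered samples follow a density ratio model, and we determine by how much. For contrasts of quantiles, we construct a confidence limit that has guaranteed coverage for every $n$, every $d$ and every exchangeable dependence. Over a nonparametric class of random effects, and without knowing their law, it attains the best order of accuracy possible for any limit that tolerates a model error of size $1/n$. This order is the value of an explicit convex program and ranges from $n^{-1/2}$ to $(nd)^{-1/2}+n^{-1}$. The usual barrier persists exactly when the target can be moved, within the model, by reweighting clusters. In monitoring an additive random effects model with light-tailed errors, normal errors are the exception. For every other error law and almost every scale of the cluster effect, the error has the order $(nd)^{-1/2}$ of fully independent data until $d$ is nearly as large as $n$.
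\end{abstract}

\section{Introduction}

Measurements often arrive in groups. Boards are drawn from the same lot, patients from the same clinic, and respondents from the same block. With $n$ clusters of size $d$ and intracluster correlation $\varrho>0$, the variance of an average is inflated by the design effect $1+(d-1)\varrho$ \citep{kish}. Its error therefore stays of order $n^{-1/2}$ however large $d$ becomes. Sample quantiles behave in the same way; see \cite{noonan} for a recent account. The general theory for large clusters \citep{hansen,yomakou} describes estimators defined by a given set of estimating equations. It does not say how accurate the best procedure is when a model offers infinitely many equations to choose from.

This question arises from the lumber monitoring problem of \cite{cllz}. Clustered samples from several years are used to detect a fall in a low quantile of strength. Those authors link the marginal distributions by the density ratio model (DRM) of \cite{anderson} and leave the dependence unspecified. For fixed $d$, they justify a composite empirical likelihood (CEL) estimator and a cluster bootstrap. In their simulations with strong lot effects, doubling $d$ falls well short of halving the mean square error. Is this a limitation of the estimator or of the problem? The efficiency theory for DRM quantiles \citep{chenliu,zhangchen} concerns independent observations and gives no answer.

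We answer the question for all cluster sizes. We give a lower bound on the error of every valid confidence limit at a given random effects law. We then construct a single limit that is valid in finite samples under arbitrary dependence and attains the bound without logarithmic loss. The main regularity requirement is that the cluster densities have bounded variation. No low rank or eigenvalue decay is assumed. The results show that $n$ clusters can be worth $n\min(d,n)$ independent observations in order of magnitude, and never more. They also identify when the design effect is unavoidable. The two main simulation models of \cite{cllz} are of that kind, whereas additive models with non-normal light-tailed errors typically are not.

Several ideas come from earlier work. Two-point bounds and their duality with penalized variance minimization appear in \cite{donoho} and, for finitely many approximate moment conditions, in \cite{armstrong}. Hiding a small fraction of the population goes back to \cite{bahadur}. Rates faster than $n^{-1/2}$ from rich families of control variates are known in Monte Carlo integration \citep{oates,portier}, and a related singularity underlies the near-perfect classification of \cite{delaigle}. Moment functions that eliminate a latent effect are the subject of \cite{bonhomme}. We also use leave-one-out stability \citep[Chapter 13]{shalev} and the nuisance parameter device of \cite{berger}. The aim of combining finite-sample validity with efficiency follows \cite{romano}; see \cite{ming} for recent results on bounded means.

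Section 2 contains the bound, the confidence limit and the main theorems. Section 3 evaluates the bound in random effects models, and Section 4 discusses what remains open. All proofs are in the Supplementary Material, which follows the text.

\section{Marginal model, accuracy bound, and adaptive confidence limit}

There are $m+1\ge2$ independent samples. Sample $k$ consists of independent clusters $\yy_{k,1},\ldots,\yy_{k,n_k}$ in $\mathbb R^d$ with an exchangeable law $F_k$ and a continuous marginal $G_k$. Put $n=\sum_{k=0}^m n_k$ and $G_+=\sum_k G_k$. For a known vector function $q(y)$ whose first component is one, let
\[
h_k(y;\theta)=\frac{\exp\{\theta_k^\top q(y)\}}{\sum_{r=0}^m\exp\{\theta_r^\top q(y)\}},\qquad \theta_0=0 .
\]
The DRM $dG_k/dG_0=\exp(\theta_k^\top q)$ says that $dG_k=h_k(\cdot\,;\theta)\,dG_+$.

A claim of high accuracy should state how much model error it can bear. For $\delta\ge0$, let $\cP_\delta$ contain all $F=(F_0,\ldots,F_m)$ such that, for some $\theta$,
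\begin{equation}\label{model}
\sum_{k}\|G_k-h_k(\cdot\,;\theta)G_+\|\le\delta ,
\end{equation}
where $\|\cdot\|$ is the total variation norm of a signed measure. Thus $\cP_0$ is the model of \cite{cllz}. The tolerance $\delta=1/n$ is of the size produced by one stray lot in $n$.

The target is $\Delta=\sum_k\lambda_k\xi_k$, where $\xi_k=G_k^{-1}(\alpha)$, and $\alpha\in(0,1)$ and the $\lambda_k$ are fixed. Fix $\gamma\in(0,1/2)$. A lower confidence limit $L$ is \emph{$\delta$-valid} if
\[
\Pr\nolimits_F\{L\le\Delta(F)\}\ge1-\gamma\qquad\text{for all }F\in\cP_\delta .
\]
Rejecting $\Delta\le0$ when $L>0$ gives a monitoring test of level $\gamma$. Upper limits are obtained by changing the sign of $\lambda$.

\subsection{Limits to the accuracy of valid inference}

Coverage is required throughout $\cP_\delta$. Accuracy will be assessed at laws satisfying the conditions below. Let $\nu$ be the standard Cauchy distribution, and let $\|\varphi\|_{BV}$ be $\sup|\varphi|$ plus the total variation of $\varphi$. The laws, $d$ and $\delta$ may depend on $n$, but the constant $B$ may not.

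\begin{enumerate}
\item[]{\bf C1.} $n\to\infty$, $n_k\ge n/B$ and $\delta\le n^{-1/2}$. The cluster size is unrestricted.

\item[]{\bf C2.} $F_k=\int\mu^{\otimes d}\,d\Pi_k(\mu)$, where the random lot distribution $\mu$ satisfies $\|d\mu/d\nu\|_{BV}\le B$ almost surely.

\item[]{\bf C3.} The DRM holds at $\theta^*$, and $\int\exp(|q|/B)\,dG_k\le B$. The functions $h_k=h_k(\cdot\,;\theta^*)$ and the components of $q\,dG_k/d\nu$ have $BV$ norm at most $B$. The matrix $W$ with blocks
\[
W_{rs}=\int h_r\{\ind(r=s)-h_s\}\frac{qq^\top}{|q|}\,dG_+,\qquad 1\le r,s\le m,
\]
has smallest eigenvalue at least $1/B$.

\item[]{\bf C4.} Within distance $1/B$ of $\xi_k$, the Lebesgue density $g_k$ of $G_k$ is at least $1/B$ and has Lipschitz constant at most $B$.
\end{enumerate}

Remark: For data on a bounded interval, C2 holds for any random effects law whose lot densities are unimodal and uniformly bounded. For fixed laws, the condition on $W$ says that the components of $q$ are linearly independent under $G_0$.

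\medskip
Write $\mu\varphi=\int\varphi\,d\mu$ and $\bar\varphi(\yy)=d^{-1}\sum_l\varphi(y_l)$. For tuples of functions $f=(f_0,\ldots,f_m)$ and $v$, let
\[
\ip{f}{v}=\sum_k\int f_kv_k\,dG_k,\qquad \sn{f}=\max_k\sn{f_k},\qquad \|v\|_1=\sum_k\int|v_k|\,dG_k .
\]
The variance of $\sum_kn_k^{-1}\sum_j\bar f_k(\yy_{k,j})$ is
\[
V(f)=\sum_k\frac1{n_k}\Big\{\Big(1-\frac1d\Big)\var_{\Pi_k}(\mu f_k)+\frac1d\var_{G_k}(f_k)\Big\}.
\]
The empirical quantile contrast has influence function $\psi$, where $\psi_k(y)=\lambda_k\{\alpha-\ind(y\le\xi_k)\}/g_k(\xi_k)$. Up to normalization, the marginals can move within the DRM in the directions
\[
\cT=\{v:\ v_k=u+\beta_k^\top q,\ \ u\in L^1(G_+),\ \beta_0=0\}.
\]
The bounded tuples orthogonal to $\cT$ form the space of controls
\[
\cN=\Big\{c:\ \sn{c}<\infty,\ \ \sum_kh_kc_k=0\ \ G_+\text{-a.e.},\ \ \int c_kq\,dG_k=0\text{ for all }k\Big\}.
\]
Each $\psi+c$ with $c\in\cN$ is another influence function for $\Delta$. A good control makes $\mu(\psi_k+c_k)$ nearly the same in all lots. A large control, however, makes the inference sensitive to model error and to kinds of lot too rare to have been sampled. The balance is described by
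\begin{equation}\label{R}
R(e)=\inf_{c\in\cN}\big\{V(\psi+c)+e^2\sn{c}^2\big\}^{1/2},\qquad r_n=R(\delta)+\frac1n .
\end{equation}
Here $R(0)^2$ is the usual variance bound. One more condition excludes targets that the model fixes to first order.

\begin{enumerate}
\item[]{\bf C5.} Some $v\in\cT$ with $\sn{u}+|\beta|\le B$ has $\ip{\psi}{v}=1$.
\end{enumerate}

\begin{theorem}\label{lower}
Under C1--C5 there is a constant $t>0$ such that, for large $n$, every $\delta$-valid limit $L$ satisfies
\begin{enumerate}
\item[(a)] $\Pr[\Delta-L\ge t\{(nd)^{-1/2}+n^{-1}\}]\ge1/4$, even if $\delta=0$;
\item[(b)] $\Pr(\Delta-L\ge t\,r_n)\ge1/4$, if $\delta\ge1/n$.
\end{enumerate}
\end{theorem}

These bounds hold at each individual law. They apply even to a limit designed for the true $\Pi_0,\ldots,\Pi_m$, provided that it keeps its coverage elsewhere.

\subsection{Adaptive confidence limit}

Choose $\eta\in(0,\gamma/4]$ and $M\ge1$, and put
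\[
N=\lfloor\eta\min_kn_k\rfloor,\qquad K=\lceil\sqrt n\,\rceil,\qquad e_\delta=\delta+n^{-1}+n^{-3/4}d^{-1/2}.
\]
If $N=0$, set $\hat L=-\infty$. Otherwise, divide the line into intervals $I_1,\ldots,I_K$ of equal $\nu$-mass. Let $\cA$ be the space of tuples $a$ that are constant on each interval, with $\|a\|_\nu^2=\sum_k\int a_k^2\,d\nu$. For any tuple $a$, put $a_k^\theta=a_k-\sum_rh_r(\cdot\,;\theta)a_r$. The following three steps use disjoint sets of clusters.

\medskip\noindent{\bf Step 1: Pilot estimates.}
Pool the observations from $N$ clusters of sample $k$ into an empirical distribution $\tilde G_k$, with $\alpha$-quantile $\tilde\xi_k$. With $w=n^{-1/2}+(nd)^{-1/3}$, let
\[
\tilde g_k=\{\tilde G_k(\tilde\xi_k+w)-\tilde G_k(\tilde\xi_k-w)\}/(2w)>0 .
\]
Let $\tilde\theta$ maximize the weighted composite log likelihood $\sum_k\int|q|^{-1}\log h_k(\cdot\,;\theta)\,d\tilde G_k$. If there is no unique maximizer, take $\tilde\theta=0$. Define
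\[
f_k(y;a,\theta,x)=\lambda_k\{\alpha-\ind(y\le x_k)\}/\tilde g_k+a_k^\theta(y),\qquad
\tilde Da=\Big(\int a_k^{\tilde\theta}q\,d\tilde G_k\Big)_{k=1}^m .
\]

\noindent{\bf Step 2: Learning the control.}
Take $N$ further pairs of clusters $(\yy'_{k,j},\yy''_{k,j})$ from each sample, and set
\begin{align*}
\ell_j(a)&=\sum_k\frac{1}{2n_k}\big\{\bar f_k(\yy'_{k,j};a,\tilde\theta,\tilde\xi)-\bar f_k(\yy''_{k,j};a,\tilde\theta,\tilde\xi)\big\}^2,\\
P(a)&=M^2\big\{e_\delta^2\sn{a}^2+e_\delta^2\|a\|_\nu^2+|\tilde Da|^2/n\big\}.
\end{align*}
Let $\hat a$ minimize the strongly convex function $N^{-1}\sum_{j\le N}\ell_j+P$ over $\cA$.

\medskip\noindent{\bf Step 3: Test inversion.}
Let $\hat G_k$ be the pooled empirical distribution of the remaining $N_k=n_k-3N$ clusters. Let $T(\theta,x)$ be the vector with blocks
\[
\int\frac{q}{|q|}\{d\hat G_r-h_r(\cdot\,;\theta)\,d\hat G_+\}\quad(1\le r\le m),\qquad \hat G_k(x_k)-\alpha\quad(0\le k\le m).
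\]
Let $S(\theta,x)=\sum_k\int f_k(\cdot\,;\hat a,\theta,x)\,d\hat G_k$ and $\hat\sigma^2(\theta,x)=\sum_ks_k^2/N_k$, where $s_k^2$ is the unbiased sample variance of the $N_k$ cluster means $\bar f_k(\cdot\,;\hat a,\theta,x)$. Put
\[
A=\big(\max_k|\lambda_k|/\tilde g_k+2\sn{\hat a}\big)\big/\min_kN_k .
\]
The limit $\hat L$ is the infimum of $\lambda^\top x$ over all $(\theta,x)$ such that
\begin{align}
|T(\theta,x)|&\le\delta+\Big(\frac3\eta\sum_k\frac1{N_k}\Big)^{1/2},\label{test1}\\
S(\theta,x)&\le z_{\gamma-3\eta}\,\hat\sigma(\theta,x)+\delta\sn{\hat a}+4\eta^{-3/2}A .\label{test2}
\end{align}
Here $z_\gamma=\Phi^{-1}(1-\gamma)$, $\Phi$ is the standard normal distribution function, and $\inf\emptyset=\infty$.

\begin{theorem}\label{valid}
The limit $\hat L$ is $\delta$-valid for all $n_0,\ldots,n_m$, all $d$ and all $\delta\ge0$.
\end{theorem}

None of C1--C5 is needed for coverage. The next theorem is the main result.

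\begin{theorem}\label{upper}
Suppose that C1--C5 hold and that $\eta$ and $M$ are fixed. Then
\[
(\Delta-\hat L)_+=O_p\{R(e_\delta)+n^{-1}\}.
\]
Suppose also that $\delta\ge1/n$, and that either $d\ge\sqrt n$ or
\begin{enumerate}
\item[]{\bf C6.} $|q|\le B$ and $d\mu/dG_k\le B$ almost surely.
\end{enumerate}
Then $(\Delta-\hat L)_+=O_p(r_n)$.
\end{theorem}

By Theorem \ref{lower}, $r_n$ is then the exact order of the best attainable error, and not knowing the random effects law costs only a constant factor. The reason is that the cost of learning $\hat a$ has the same order as a penalty that validity imposes anyway. When that penalty is negligible, the constant is also optimal.

\begin{theorem}\label{sharp}
Suppose that C1--C5 hold, $n\delta\to\infty$, $nR(0)\to\infty$, and $R(M_ne_\delta)/R(0)\to1$ for some $M_n\to\infty$. For every $t>0$, every $\delta$-valid limit $L$ satisfies
\[
\limsup\Pr\{L>\Delta-tR(0)\}\le\Phi(t-z_\gamma).
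\]
With $M=M_n$ and $\eta$ fixed,
\[
\liminf\Pr\{\hat L>\Delta-tR(0)\}\ge\Phi\big(t\sqrt{1-3\eta}-z_{\gamma-3\eta}\big).
\]
\end{theorem}

The two bounds meet as $\eta\downarrow0$. Under C6, the hypotheses hold whenever $d=o(\sqrt n)$ and $n\delta$ and $M_n$ diverge slowly enough; see Lemma \ref{small}.

\section{Consequences for random effects models}

We first ask when the order $n^{-1/2}$ can be improved at all. Call $v\in\cT$ a \emph{lot direction} if there are $b_k\in L^2(\Pi_k)$ with $v_kG_k=\int b_k(\mu)\,\mu\,d\Pi_k(\mu)$ for all $k$. Such a direction stays within the DRM and only changes how often each kind of lot occurs.

\begin{theorem}\label{criterion}
Suppose that C1--C5 hold and that the $\Pi_k$ do not depend on $n$. If some lot direction has $\ip{\psi}{v}\ne0$, then $r_n\asymp n^{-1/2}$ for all cluster sizes. Otherwise $R(e_\delta)=o(n^{-1/2})$ whenever $d\to\infty$ and $\sqrt n\,\delta\to0$.
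\end{theorem}

The normal and gamma models of \cite{cllz} illustrate the first mechanism. There, changing a population's mean or rate changes only the law of the lot effect. Testing more boards from the same lots cannot reveal such a change faster than $n^{-1/2}$. The next model shows how special this is.

\medskip\noindent{\bf Model 1: Additive random effects.}
Let $m=1$, $q=(1,y)^\top$ and $\Delta=\xi_0-\xi_1$. On the log scale, this is the basis used for the lumber data in \cite{cllz}. In population 0, $y_l=\Gamma+U_l$ with independent terms and a bounded lot effect $\Gamma$. The errors have an absolutely continuous density $p$ with $p(y)+|p'(y)|\le C\exp(-|y|^\tau)$ for some $\tau>1$. Assume $g_0(\xi_0)>0$. Population 1 is obtained by tilting the laws of both $\Gamma$ and $U_l$ by $\exp(\vartheta y)$, where $|\vartheta|\le n^{-1/2}$. The DRM then holds with slope $\vartheta$, and $|\Delta|\asymp|\vartheta|$. This range covers no change and all changes up to the conventional detection limit.

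\begin{theorem}\label{additive}
Consider Model 1 with $0\le\delta\le1/n$ and fixed $\eta,M$.
\begin{enumerate}
\item[(a)] Suppose that $\E\exp(zU_1)=0$ and $\E\exp(z\Gamma)\ne0$ for some complex $z$. Then
\[
(\Delta-\hat L)_+=O_p\{(nd)^{-1/2}+n^{-1+o(1)}\},
\]
and the $o(1)$ can be dropped if the errors are bounded.
\item[(b)] If the errors are not normal, the hypothesis of (a) holds with lot effect $s\Gamma$ for all $s>0$ outside a discrete set.
\item[(c)] If the errors are normal and $\Gamma$ has finite Fisher information for location, there is $t>0$ such that every $0$-valid limit has $\Pr(\Delta-L\ge tn^{-1/2})\ge1/4$, for large $n$ and all $d$.
\end{enumerate}
\end{theorem}

At $\vartheta=0$, the CEL estimator of $\Delta$ is to first order a multiple of the difference of the sample means. Its first-order variance is thus proportional to $\{\var(\Gamma)+\var(U_1)/d\}/n$. For nonconstant $\Gamma$, part (a) improves the squared error by a factor of order $d$, until $d$ is nearly $n$. By Theorem \ref{lower}(a), this is optimal even if the DRM is trusted exactly. The exceptional role of the normal law resembles the one found by \cite{reiersol} for errors in variables.

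\medskip\noindent{\bf Model 2: Random cosine densities.}
Take $m$, $q$ and $\Delta$ as in Model 1. In both populations, let the lot density on $[0,1]$ be
\[
1+\frac12\sum_{j\ge1}j^{-\tau}X_j\cos(\pi jy),\qquad\tau>2,
\]
where the $X_j$ are independent fair signs. Conditions C2--C6 hold.

\begin{theorem}\label{cosine}
In Model 2, under C1 and with $\delta=1/n$,
\[
r_n\asymp n^{-1/2}\min\{d^{1/(2\tau)},\,n^{1/(2\tau+1)}\}^{3/2-\tau},\qquad
R(0)\asymp n^{-1/2}d^{-(2\tau-3)/(4\tau)} .
\]
\end{theorem}

Larger clusters stop helping at $d\asymp n^{2\tau/(2\tau+1)}$, where $r_n\asymp n^{-(2\tau-1)/(2\tau+1)}$. The usual variance bound continues to fall beyond that point. Thus $R(0)+n^{-1}$ can be too optimistic by a power of $n$, and the penalty in \eqref{R} is essential.

\section{Summary and discussion}

A model for the marginals supplies infinitely many control variates. With large clusters, they can cancel the lot effects and change the rate of inference. Formula \eqref{R} gives the extent of this cancellation, and one confidence limit attains it while keeping its coverage under all exchangeable dependence. The gain relies on the DRM, and $\delta$ measures that reliance.

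Two gaps remain. For $\delta<1/n$, we have matching bounds in Theorem \ref{additive} but no general formula. For $d<\sqrt n$ without C6, the general upper bound involves $R(e_\delta)$, which we have not shown to be of order $r_n$. In addition, the constants in \eqref{test2} were chosen to keep the proof short. We make no claim about numerical performance with a few dozen lots.

\appendix
\section{Supplementary Material: proofs}

Constants $C$, and those implied by $\lesssim$, $O$ and $O_p$, may depend on $B,m,\dim q,\alpha,\lambda,\gamma$ and $\eta$. They do not depend on $n,d,\delta$ or $M$. We write $e_0=n^{-1}+n^{-3/4}d^{-1/2}$, so that $n^2e_0^2\asymp1+K/d$. We often use two facts. A cluster mean has second moment at most that of one member. The first two derivatives of $h_k(y;\theta)$ in $\theta$ are bounded by $C|q|$ and $C|q|^2$.

\subsection{Preliminaries}

Write $a^*=a^{\theta^*}$ and $Da=(\int a_k^*q\,dG_k)_{k=1}^m$. If $v\in\cT$ has coefficient $\beta$, then $\ip{a^*}{v}=\beta^\top Da$. The tuple $a_\beta=(\beta_k^\top q/|q|)_k$ satisfies $\sn{a_\beta}\le|\beta|$ and $Da_\beta=W\beta$. Taking $a=a_\beta$ gives
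\begin{equation}\label{coef}
|\beta|\le2B\|v\|_1 .
\end{equation}
It follows that $\cT$ is closed under $\|\cdot\|_1$. Its annihilator is $\cN$, so the Hahn--Banach theorem gives
\begin{equation}\label{HB}
\inf_{v\in\cT}\|\zeta-v\|_1=\sup\{\ip{c}{\zeta}:\ c\in\cN,\ \sn{c}\le1\}.
\end{equation}
For any bounded $a$, taking $\beta=W^{-1}Da$ and $c=(a-a_\beta)^*$ yields
\begin{equation}\label{repair}
c\in\cN,\qquad\sn{c-a^*}\lesssim|Da|,\qquad V(c-a^*)^{1/2}\lesssim|Da|/\sqrt n .
\end{equation}
For $c\in\cN$, the components of $\psi+c$ have mean zero, and $\ip{\psi+c}{v}=1$ for the $v$ in C5. The Cauchy--Schwarz inequality and the choice $c=0$ show that
\begin{equation}\label{range}
(nd)^{-1/2}\lesssim R(0)\le R(e)\lesssim n^{-1/2},\qquad e_0\le n^{-1}+Cn^{-1/4}R(0).
\end{equation}
Finally, suppose that $G_k'$ is continuous and $\sup|G_k'-G_k|\le u/(2B)$ with $0<u\le1/B$. By C4, its $\alpha$-quantile satisfies
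\begin{equation}\label{quant}
|\xi_k'-\xi_k|\le u,\qquad \xi_k'-\xi_k=-(G_k'-G_k)(\xi_k')/g_k(\xi_k)+O(u^2).
\end{equation}

\begin{lemma}\label{window}
The proportion of a cluster from $F_k$ that lies within $u$ of $\xi_k$ has second moment $O(u^2+u/d)$. Moreover,
\[
\E\sup_{|x-\xi_k|\le u}|(\hat G_k-G_k)(x)-(\hat G_k-G_k)(\xi_k)|\lesssim\{(u^2+u/d)/n\}^{1/2},
\]
and the same holds for $\tilde G_k$. For $u\asymp n^{-1/2}$, the right side has order $e_0$.
\end{lemma}

\begin{proof}
Every lot gives the window mass $O(u)$, which proves the first claim. Let $\bar\mu$ be the average of the lot distributions behind $\hat G_k$. Its $\nu$-density has standard deviation $O(n^{-1/2})$ at each point. Hence the variation of $\bar\mu-G_k$ on the window has mean $O(u/\sqrt n)$.

Given the lots, the observations are independent. Symmetrize $\hat G_k-\bar\mu$, and order the random signs by the observed values on each side of $\xi_k$. Doob's $L^2$ inequality bounds the expected supremum by $C(nd)^{-1}$ times the square root of the expected count in the window. This is $O\{(u/(nd))^{1/2}\}$.
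\end{proof}

\subsection{Proof of Theorem \ref{lower} and the first half of Theorem \ref{sharp}}

If $F'\in\cP_\delta$ and $\Delta(F')\le\Delta-r$, then $\Pr_{F'}(L>\Delta-r)\le\gamma<1/2$. For Theorem \ref{lower}, it suffices to find such an $F'$ under which the probability of every event in the data changes by at most $1/4$.

\emph{Part (a).} Take $v$ from C5 and put $Q=\max_r\beta_r^\top q\ge0$. Regard $Q$ as a tuple with equal components. If $\ip{\psi}{v-Q}\ge1/2$, replace $v$ by $v-Q$. Otherwise $\ip{\psi}{Q}>1/2$, and we replace $v$ by $\min(Q,C)$ for a large $C$. In both cases
\[
v\in\cT,\qquad -C|q|\le v_k\le C,\qquad\ip{\psi}{v}\ge1/4 .
\]
For small $s>0$, let $\phi_k=\exp(-sv_k)$ and $dG_k'=\phi_k\,dG_k/(G_k\phi_k)$. These marginals satisfy the DRM exactly. By C3, $dG_k'/dG_k=1-s(v_k-G_kv_k)+O(s^2)$ in $L^1(G_k)$. Apply \eqref{quant} with $u=Cs$, and use Cauchy--Schwarz between $\xi_k$ and $\xi_k'$. This gives
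\[
\Delta'=\Delta-s\ip{\psi}{v}+O(s^{3/2})\le\Delta-s/8 .
\]

We realize $G_k'$ in two ways. First, $G_k'\ge(1-Cs)G_k$, so $G_k'=(1-Cs)G_k+CsH_k$ for some distribution $H_k$. The law $F_k'=(1-Cs)F_k+CsH_k^{\otimes d}$ has Kullback--Leibler divergence $\mathrm{KL}(F_k\|F_k')\lesssim s$.

Second, reweight each lot $\mu$ by $\mu\phi_k/(G_k\phi_k)$, and draw its members from $\phi_k\,d\mu/(\mu\phi_k)$. The marginal is again $G_k'$. Comparing the joint laws of lot and members, and then using Jensen's inequality, we get
\begin{align*}
\mathrm{KL}(F_k\|F_k')&\le\log(G_k\phi_k)+(d-1)\E\log(\mu\phi_k)-d\,G_k(\log\phi_k)\\
&\le d\{\log(G_k\phi_k)-G_k(\log\phi_k)\}\lesssim ds^2 .
\end{align*}
Let $s$ be a small multiple of $\max\{n^{-1},(nd)^{-1/2}\}$. One of the two constructions has small total divergence, and Pinsker's inequality proves (a).

\emph{Part (b).} Put $R=R(\delta)$. By (a), we may assume $R\ge1/n$. A minimizing sequence in \eqref{R} is uniformly bounded, so weak compactness in $L^2$ and lower semicontinuity give a minimizer $c$. Put $f=\psi+c$ and $\kappa=\delta\sn{c}/R\le1$. Let $V(\cdot,\cdot)$ be the bilinear form of $V$. Perturbing $c$ in a direction $c'\in\cN$, and rescaling $c$, give
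\begin{equation}\label{foc}
|V(f,c')|\le\delta^2\sn{c}\sn{c'},\qquad V(f,c)=-\delta^2\sn{c}^2 .
\end{equation}
In particular, $V(f,\psi)=R^2$.

Let $Z_k=\bar f_k/(n_kR)$ and $\zeta_k(y)=\E(Z_k\mid y_1=y)$. Then
\[
\E Z_k=0,\qquad\sum_kn_k\E Z_k^2=1-\kappa^2,\qquad|Z_k|\lesssim\frac1{nR}+\frac1{n\delta}.
\]
By exchangeability, $\ip{a}{\zeta}=V(f,a)/R$ for every bounded $a$. For $s>0$ with $s|Z_k|\le1/2$, define the exchangeable laws $dF_k'=(1-sZ_k)\,dF_k$. Their marginals are $dG_k'=(1-s\zeta_k)\,dG_k$.

We check how far these marginals are from the DRM. By \eqref{HB} and \eqref{foc}, $\zeta=v+\omega$ with $v\in\cT$ and $\|\omega\|_1\le\kappa\delta+1/n$. Since $\sum_k\int\zeta_k^2\,dG_k\lesssim1/n$, the coefficient of $v$ satisfies $|\beta|\lesssim n^{-1/2}$ by \eqref{coef}. For $\theta'=\theta^*-s\beta$,
\[
h_k(\cdot\,;\theta')=h_k-sh_kv_k^*+O(s^2|\beta|^2|q|^2).
\]
Also $dG_+'=(1-s\zeta_+)\,dG_+$, where $\zeta_+=\sum_rh_r\zeta_r$. The $G_+$-density of $G_k'-h_k(\cdot\,;\theta')G_+'$ is therefore
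\[
-sh_k\omega_k^*+O\{s^2(|\beta||q||\zeta_+|+|\beta|^2|q|^2)\}.
\]
Since $\|\omega^*\|_1\le2\|\omega\|_1$, we obtain
\begin{equation}\label{defect}
\sum_k\|G_k'-h_k(\cdot\,;\theta')G_+'\|\le2s\kappa\delta+C(s+s^2)/n .
\end{equation}

Next, $(G_k'-G_k)(x)$ is $-s$ times the covariance of $Z_k$ with the proportion of the cluster at or below $x$. Thus \eqref{quant} applies with $u=Csn^{-1/2}$. By Lemma \ref{window}, replacing $\xi_k'$ by $\xi_k$ on the right of \eqref{quant} costs $O\{sn^{-1/2}(u^2+u/d)^{1/2}\}$. As $\ip{\psi}{\zeta}=R$,
\begin{equation}\label{shift}
\Delta(F')=\Delta-sR+O\{(s^{3/2}+s^2)e_0\}.
\end{equation}
The chi-square divergence between the laws of the data is at most $\exp(s^2)-1$. We have $\delta\ge1/n$ and, by \eqref{range}, $e_0\lesssim R$. For a small constant $s$, \eqref{defect} and \eqref{shift} give $F'\in\cP_\delta$ and $\Delta(F')\le\Delta-sR/2$. This proves (b).

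\emph{Theorem \ref{sharp}.} Under its hypotheses, $R/R(0)\to1$. Since $V(f)\ge R(0)^2$, we have $\kappa\to0$. Also $\sup|Z_k|\to0$ and $e_0=o(R)$. For any fixed $s>t$, therefore, $F'\in\cP_\delta$ and $\Delta(F')\le\Delta-tR(0)$ eventually. By Taylor expansion and Lindeberg's theorem, the log likelihood ratio of $F'$ to $F$ converges under $F$ to the normal law with mean $-s^2/2$ and variance $s^2$. The Neyman--Pearson lemma bounds the limit superior in the theorem by $\Phi(s-z_\gamma)$. Let $s\downarrow t$. \qed

\subsection{Proof of Theorem \ref{valid}}

Assume $N\ge1$, so that $N_k\ge5$. Fix $F\in\cP_\delta$ and a $\theta$ satisfying \eqref{model}. Condition on Steps 1 and 2, and evaluate all statistics at $(\theta,\xi)$. It suffices to show that \eqref{test1} and \eqref{test2} both hold with probability at least $1-\gamma$.

We have $|\E T|\le\delta$. Each cluster of sample $k$ contributes to $T$ a vector of squared norm at most $3/N_k^2$. By Chebyshev's inequality, \eqref{test1} fails with probability at most $\eta$.

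Next,
\[
\E S=\sum_k\int\hat a_k\{dG_k-h_k(\cdot\,;\theta)\,dG_+\}\le\delta\sn{\hat a}.
\]
The variable $S-\E S$ is a sum of independent centered terms bounded by $2A$. Let $\sigma^2$ be its variance; we may assume $\sigma>0$. For $N_k\ge3$, $\var(s_k^2)$ is at most the fourth central moment divided by $N_k$. Hence $\var(\hat\sigma^2)\le4A^2\sigma^2$, and
\begin{equation}\label{sd}
\E(\hat\sigma-\sigma)^2\le\E(\hat\sigma^2-\sigma^2)^2/\sigma^2\le4A^2 .
\end{equation}
So $\sigma\le\hat\sigma+2A\eta^{-1/2}$ except with probability $\eta$. On this event, because $0<z_{\gamma-3\eta}\le\eta^{-1/2}$, failure of \eqref{test2} implies
\[
S-\E S>z_{\gamma-3\eta}\sigma+2A\eta^{-3/2}.
\]
If $\sigma\ge2A/\eta$, the Berry--Esseen inequality, whose constant is below one, bounds the probability of this by $\gamma-3\eta+2A/\sigma\le\gamma-2\eta$. Otherwise Chebyshev's inequality bounds it by $\eta\le\gamma-2\eta$. The three error probabilities sum to at most $\gamma$. \qed

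\subsection{Learning the control}

\begin{lemma}\label{pilot}
Uniformly over $(\theta,x)$ satisfying \eqref{test1}, $|\theta-\theta^*|+|x-\xi|=O_p(n^{-1/2})$. The same holds for $(\tilde\theta,\tilde\xi)$, and $\tilde g_k-g_k(\xi_k)=O_p(\sqrt n\,e_0)$. With $\tilde f(a)=f(\cdot\,;a,\tilde\theta,\tilde\xi)$, uniformly in $a\in\cA$,
\[
V\{\tilde f(a)-\psi-a^*\}^{1/2}=O_p(e_0)(1+\sn{a}),\qquad|\tilde Da-Da|=O_p(\sqrt n\,e_0)\sn{a}.
\]
\end{lemma}

\begin{proof}
The claims about $x$ and $\tilde\xi$ follow from C4, monotonicity, and Chebyshev's inequality at $\xi_k\pm Cn^{-1/2}$.

The first $m$ blocks of $T$ form the gradient of the concave function $\sum_k\int|q|^{-1}\log h_k(\cdot\,;\theta)\,d\hat G_k$. At $\theta^*$, this gradient is $O_p(n^{-1/2})$ and the negative Hessian is $W+o_p(1)$. The Hessian has Lipschitz constant at most $C\int|q|^2d\hat G_+$. With probability tending to one, the negative Hessian is thus at least $I/(2B)$ on a ball of fixed radius $r$ about $\theta^*$. By concavity along rays, the gradients at $\theta$ and $\theta^*$ differ by at least $\min(|\theta-\theta^*|,r)/(2B)$. This proves the claim about $\theta$. The same argument gives the existence, uniqueness and rate of $\tilde\theta$.

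By C4 and Lemma \ref{window} with $u=Cw$,
\[
\tilde g_k-g_k(\xi_k)=O_p\{w+n^{-1/2}+(ndw)^{-1/2}\}=O_p(w).
\]
Moreover $w\lesssim\sqrt n\,e_0$, because $(nd)^{-1/3}=(n^{-1/2})^{1/3}(n^{-1/4}d^{-1/2})^{2/3}$. The bound on $V$ now follows from Lemma \ref{window} and
\begin{equation}\label{lip}
|a_k^\theta-a_k^*|\lesssim\sn{a}\,|\theta-\theta^*|\,|q| .
\end{equation}

By \eqref{lip}, replacing $\tilde\theta$ by $\theta^*$ in $\tilde Da$ costs $O_p(n^{-1/2})\sn{a}$. What remains of $|\tilde Da-Da|$ is at most
\[
\sn{a}\sum_{k,r,i}\Big|\int_{I_i}\{\ind(k=r)-h_r\}q\,d(\tilde G_k-G_k)\Big|.
\]
Since $\mu(I_i)\le B/K$, Cauchy--Schwarz shows that each integral has second moment at most $Cn^{-1}(K^{-1}+d^{-1})\int_{I_i}|q|^2dG_k$. The sum therefore has mean $O\{n^{-1/2}(1+K/d)^{1/2}\}=O(\sqrt n\,e_0)$.
\end{proof}

The next lemma needs no smoothness of the control itself.

\begin{lemma}\label{approx}
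For every $c\in\cN$, there is $a\in\cA$ with $\sn{a}\le\sn{c}$, $|Da|\lesssim\sn{c}/\sqrt n$, and
\[
V(\psi+a^*)^{1/2}\le V(\psi+c)^{1/2}+Ce_0(1+\sn{c}).
\]
\end{lemma}

\begin{proof}
Set $c$ to zero on a $G_+$-null set so that $c^*=c$ and $|c_k|\le\sn{c}$ everywhere. Let $\mathsf E$ denote $\nu$-averaging over each $I_i$, and put $a_k=\mathsf Ec_k$. The operator $\mathsf E$ is self-adjoint, and $\int|\varphi-\mathsf E\varphi|\,d\nu\le\|\varphi\|_{BV}/K$. Hence
\[
\Big|\int\varphi\,(a_r-c_r)\,d\nu\Big|\le\sn{c}\|\varphi\|_{BV}/K .
\]
Take $\varphi$ to be $\ind(k=r)-h_r$ multiplied by $d\mu/d\nu$ or by a component of $q\,dG_k/d\nu$. This gives
\begin{equation}\label{between}
|\mu(a_k^*-c_k)|+|Da|\lesssim\sn{c}/K .
\end{equation}

Put $f=\psi_k+c_k$, $f'=\psi_k+a_k^*$, $p=dG_k/d\nu$ and $H=1+\sn{c}$. Then
\[
f'-\mathsf Ef=\psi_k-\mathsf E\psi_k-\sum_r\{h_r\mathsf Ec_r-\mathsf E(h_rc_r)\}.
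\]
On each $I_i$, this is bounded by $H$ times the sum of the oscillations of $\psi_k,h_0,\ldots,h_m$. Its $L^1(\nu)$ norm is thus $O(H/K)$. Using $(\mathsf Ef)^2\le\mathsf E(f^2)$, we obtain
\[
\int f'^2p\,d\nu\le\int f^2\,\mathsf Ep\,d\nu+CH^2/K\le\int f^2p\,d\nu+C'H^2/K .
\]
Since $G_kf=0$, the standard deviation of $f'$ under $G_k$ exceeds that of $f$ by at most $CH/\sqrt K$. Together with \eqref{between}, this shows that $V^{1/2}$ increases by at most $CHn^{-1/2}\{K^{-1}+(Kd)^{-1/2}\}\lesssim He_0$.
\end{proof}

\begin{lemma}\label{cells}
Let $\pi_i$ be the proportion of a cluster that lies in $I_i$. Then $K\sum_i\pi_i^2\le C(1+K/d)$ except with probability $O(1/n)$.
\end{lemma}

\begin{proof}
Condition on $\mu$, and recall that $\mu(I_i)\le B/K$. If $d\le n^{1/4}$, the probability that some six members share an interval is at most $d^6(B/K)^5\lesssim1/n$. If no six do, then $\sum_i\pi_i^2\le5/d$.

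For $d>n^{1/4}$, we use the inequality of \cite{bousquet}. Let $Z$ be the supremum of $\sum_{l\le d}\varphi(y_l)$ over a countable class of centered functions bounded by $2$ with variances at most $\sigma^2$, where the $y_l$ are independent and identically distributed. Then
\[
\Pr\big[Z>\E Z+\{2t(d\sigma^2+4\E Z)\}^{1/2}+2t/3\big]\le\exp(-t).
\]
The variable $Z=d[\sum_i\{\pi_i-\mu(I_i)\}^2]^{1/2}$ is such a supremum, indexed by unit vectors, with $\sigma^2\le B/K$ and $\E Z\le\sqrt d$. Taking $t=\log n$ gives $Z\lesssim\sqrt d$ except with probability $1/n$. Finally, $K\sum_i\mu(I_i)^2\le B$.
\end{proof}

\begin{lemma}\label{learn}
Let $\E_1$ denote expectation given Step 1. Put $\tilde V(a)=V\{\tilde f(a)\}$, $J=\inf_{\cA}(\tilde V+P)$ and $\Lambda=\max_k|\lambda_k|/\tilde g_k$. Then
\[
\E_1P(\hat a)\le J,\qquad\E_1\tilde V(\hat a)\le(1+C/M^2)J+C\Lambda^2/n^2 .
\]
\end{lemma}

\begin{proof}
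The first bound follows from $\E_1\ell_j(a)=\tilde V(a)$ and the definition of $\hat a$.

For the second, draw one more independent pair of clusters from each population. Its loss has the form $\ell_{N+1}(a)=|b+Xa|^2$, with $X$ a linear map from $(\cA,\|\cdot\|_\nu)$ to $\mathbb R^{m+1}$. Let $Q$ be the objective of Step 2, and let $a^+$ minimize $Q+\ell_{N+1}/N$. By symmetry among the $N+1$ losses,
\[
\E_1\ell_{N+1}(a^+)=\frac1{N+1}\E_1\sum_{j\le N+1}\ell_j(a^+)\le J .
\]
The function $Q-M^2e_\delta^2\|\cdot\|_\nu^2$ is convex. Also, $Q$ has subgradient $0$ at $\hat a$ and subgradient $-2X^\dagger(b+Xa^+)/N$ at $a^+$, where $X^\dagger$ is the adjoint. Strong monotonicity of subgradients gives
\[
\|\hat a-a^+\|_\nu\le\frac{\|X\|\,|b+Xa^+|}{NM^2e_\delta^2},
\qquad\text{so}\qquad
\ell_{N+1}(\hat a)\le\Big(1+\frac{\|X\|^2}{NM^2e_\delta^2}\Big)^2\ell_{N+1}(a^+).
\]
The cluster mean of $|a_r|$ is at most $(K\sum_i\pi_i^2)^{1/2}\|a\|_\nu$. If all the new clusters satisfy the bound in Lemma \ref{cells}, then $\|X\|^2\lesssim(1+K/d)/n\lesssim Ne_\delta^2$. The factor in the last display is then at most $1+C/M^2$.

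The complementary event is independent of $\hat a$ and has probability $O(1/n)$. Always $\ell_{N+1}(\hat a)\lesssim(\Lambda^2+\sn{\hat a}^2)/n$, and $\E_1\sn{\hat a}^2\le n^2J/M^2$. That event therefore contributes at most $C\Lambda^2/n^2+CJ/M^2$. Since $\E_1\tilde V(\hat a)=\E_1\ell_{N+1}(\hat a)$, the result follows.
\end{proof}

\begin{lemma}\label{small}
Under C1--C6, some $c\in\cN$ has $V(\psi+c)=R(0)^2$ and $\sn{c}\lesssim d\sqrt n\,R(0)$. Hence $R(e)\le R(0)(1+Ced\sqrt n)$ for all $e\ge0$.
\end{lemma}

\begin{proof}
Enlarge $\cN$ to all square integrable tuples satisfying the same equations. On this closed subspace, $V^{1/2}$ is equivalent to the $L^2$ norm. So $V(\psi+c)$ has a minimizer $f=\psi+c$, and $V(f)\le R(0)^2$.

Put $\zeta_k(y)=\E(\bar f_k\mid y_1=y)/n_k$. For $c'\in\cN$, we have $\ip{c'}{\zeta}=V(f,c')=0$. By \eqref{HB} and \eqref{coef}, $\zeta_k=u+\beta_k^\top q$ with $|\beta|\lesssim R(0)/\sqrt n$. On the other hand,
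\[
n_k\zeta_k=\frac{f_k}{d}+\Big(1-\frac1d\Big)\int\frac{d\mu}{dG_k}\,(\mu f_k)\,d\Pi_k(\mu),
\]
and the last term is $O\{\sqrt nR(0)\}$ almost everywhere by C6. Hence $f_k=dn_ku+O\{d\sqrt nR(0)\}$. Multiply by $h_k$ and sum over $k$. Since $\sum_kh_kf_k=\sum_kh_k\psi_k$ is bounded and $\sum_kh_kn_k\ge n/B$, we get $dn|u|\lesssim1+d\sqrt nR(0)$. Thus $\sn{c}\lesssim1+d\sqrt nR(0)$, so $c\in\cN$. The term $1$ is absorbed by \eqref{range}.
\end{proof}

\subsection{Proof of Theorem \ref{upper} and the second half of Theorem \ref{sharp}}

By Lemmas \ref{pilot} and \ref{approx}, for any deterministic sequence $c\in\cN$,
\begin{equation}\label{oracle}
J^{1/2}\le V(\psi+c)^{1/2}+O_p(e_0+Me_\delta\sn{c}).
\end{equation}
Put $\rho=e_0+e_\delta\sn{\hat a}+|D\hat a|/\sqrt n$ and $\hat v=V(\psi+\hat a^*)^{1/2}$. Lemmas \ref{pilot} and \ref{learn} give
\begin{equation}\label{rho}
\rho=O_p(e_0+J^{1/2}/M),\qquad\hat v=\tilde V(\hat a)^{1/2}+O_p(\rho).
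\end{equation}
Let $S_0=\sum_k\int(\psi_k+\hat a_k^*)\,d\hat G_k$. Given Steps 1 and 2, it has mean zero and a standard deviation $\sigma_0$ between $\hat v$ and $\hat v/\sqrt{1-3\eta}$. We show that, uniformly over $(\theta,x)$ satisfying \eqref{test1},
\begin{equation}\label{expand}
S(\theta,x)=S_0-(\lambda^\top x-\Delta)+O_p(\rho),\qquad\hat\sigma(\theta,x)=\sigma_0+O_p(\rho).
\end{equation}
By Lemma \ref{pilot}, it suffices to consider $|\theta-\theta^*|+|x-\xi|\le Cn^{-1/2}$ for an arbitrary fixed $C$.

For the quantile terms, Lemma \ref{window} and C4 give
\[
\alpha-\hat G_k(x_k)=\alpha-\hat G_k(\xi_k)-g_k(\xi_k)(x_k-\xi_k)+O_p(e_0).
\]
This quantity is $O_p(n^{-1/2})$, so replacing $\tilde g_k$ by $g_k(\xi_k)$ costs $O_p(e_0)$. For the control terms, Taylor's theorem gives
\[
\sum_k\int(\hat a_k^\theta-\hat a_k^*)\,d\hat G_k=-\sum_{r=1}^m(\theta_r-\theta_r^*)^\top\int h_r\hat a_r^*q\,d\hat G_++O_p(\sn{\hat a}/n).
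\]
The integrals on the right have conditional mean $D\hat a$ and standard deviation $O(\sn{\hat a}/\sqrt n)$. The whole expression is therefore $O_p(\rho)$. This proves the first part of \eqref{expand}.

As a function of $f$, $\hat\sigma$ is a seminorm bounded by $Cn^{-1/2}$ times the root mean square of the cluster means. By Lemma \ref{pilot} and \eqref{lip},
\[
|f_k(y;\hat a,\theta,x)-\psi_k-\hat a_k^*|\lesssim O_p(\sqrt n\,e_0)+\ind(|y-\xi_k|\le Cn^{-1/2})+n^{-1/2}\sn{\hat a}|q| .
\]
Lemma \ref{window} shows that replacing $f$ by $\psi+\hat a^*$ changes $\hat\sigma$ by $O_p(\rho)$. The calculation in \eqref{sd}, applied to $\psi+\hat a^*$, completes the proof of \eqref{expand}.

The last two terms of \eqref{test2} are also $O_p(\rho)$. Therefore
\begin{equation}\label{final}
\hat L\ge\Delta+S_0-z_{\gamma-3\eta}\sigma_0-O_p(\rho).
\end{equation}

\emph{Theorem \ref{upper}.} In \eqref{oracle}, take $c$ nearly attaining $R(e_\delta)$. By \eqref{range}, \eqref{rho} and Lemma \ref{learn}, each of $J^{1/2}$, $\rho$, $\sigma_0$ and $S_0$ is $O_p\{R(e_\delta)+n^{-1}\}$. Thus \eqref{final} proves the first assertion.

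For the second, $R$ is nondecreasing and $R(te)\le tR(e)$ for $t\ge1$. If $d\ge\sqrt n$ and $\delta\ge1/n$, then $e_\delta\le3\delta$. If $d<\sqrt n$, then $e_0d\sqrt n\le2(d/\sqrt n)^{1/2}\le2$. In that case Lemma \ref{small} gives $R(e_0)\lesssim R(0)$, and so $R(e_\delta)\le2\max\{R(\delta),R(e_0)\}\lesssim R(\delta)$.

\emph{Theorem \ref{sharp}.} Put $R=R(0)$, and take $c$ attaining $R(M_ne_\delta)$ up to a factor $1+o(1)$. Since $V(\psi+c)\ge R^2$, we have $M_ne_\delta\sn{c}=o(R)$. Also $e_0=o(R)$. Hence
\[
J\le R^2\{1+o_p(1)\},\qquad\rho=o_p(R),\qquad\E_1\tilde V(\hat a)\le R^2\{1+o_p(1)\}.
\]
By \eqref{repair}, $\hat v\ge R-C\rho$, so $\tilde V(\hat a)\ge R^2\{1-o_p(1)\}$. This lower bound and the bound on the conditional mean force $\tilde V(\hat a)/R^2\to1$ in probability. Consequently $\hat v/R\to1$ in probability. The summands of $S_0$ are bounded by $C(1+\sn{\hat a})/n=o_p(\sigma_0)$. The conditional Berry--Esseen inequality shows that $S_0/\sigma_0$ is asymptotically standard normal. Now apply \eqref{final}. \qed

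\subsection{Proofs of Theorems \ref{criterion}--\ref{cosine}}

In this subsection, constants may also depend on the fixed model.

\emph{Theorem \ref{criterion}.} Let $v$ be a lot direction and $f=\psi+c$ with $c\in\cN$. Since $\var(\mu f_k)\le\var_{G_k}(f_k)$,
\[
|\ip{\psi}{v}|=|\ip{f}{v}|=\Big|\sum_k\E\{b_k(\mu)\,\mu f_k\}\Big|\lesssim\{nV(f)\}^{1/2}.
\]
With \eqref{range}, this proves the first assertion.

For the second, let $b\in\prod_kL^2(\Pi_k)$ be orthogonal to $(\mu c_k)_k$ for all $c\in\cN$. The tuple $v$ defined by $b$ annihilates $\cN$. By \eqref{HB}, it lies in $\cT$ and is a lot direction. So $b$ is also orthogonal to $(\mu\psi_k)_k$. Hence $(\mu\psi_k)_k$ lies in the closure of $\{(\mu c_k)_k:c\in\cN\}$. For each $t>0$, some fixed $c\in\cN$ therefore has $\sum_k\var\{\mu(\psi_k+c_k)\}\le t$. Then
\[
nR(e_\delta)^2\lesssim t+(1+\sn{c}^2)(d^{-1}+ne_\delta^2),
\]
and the second term tends to zero. \qed

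\medskip
\emph{Theorem \ref{additive}.} The tail condition and the boundedness of $\Gamma$ give C2--C4 for large $n$. Condition C5 holds with $v$ proportional to $(0,y)$, because $y$ and $\ind(y\le\xi_1)$ have covariance bounded away from zero. Both $\xi_1-\xi_0$ and $g_1(\xi_1)-g_0(\xi_0)$ are $O(|\vartheta|)$.

(a) Let $z$ be a zero of order $r$ of $\E\exp(zU_1)$. Differentiating $\E\exp\{z(t+U_1)\}$ in $z$ shows that $y^{r-1}\exp(zy)$ has mean zero in every lot of population 0. In contrast,
\[
\int y^r\exp(zy)\,dG_0=\E\exp(z\Gamma)\cdot\frac{d^r}{dz^r}\E\exp(zU_1)\ne0 .
\]
So the real part $\chi$ of a suitable complex multiple of $y^{r-1}\exp(zy)$ satisfies $\mu\chi=0$ in all these lots, and $\int q\chi\,dG_0=\int q\psi_0\,dG_0$.

Let $\chi_n=\chi\,\ind\{|y|\le C(\log n)^{1/\tau}\}$, with $C$ so large that $\mu(|q||\chi-\chi_n|)\le1/n$ in every lot. Then $\sn{\chi_n}=n^{o(1)}$ and $\int|q|^2\chi_n^2\,dG_k\lesssim1$. For bounded errors, truncate at a constant beyond the support instead, so that $\sn{\chi_n}\lesssim1$. The lots of population 1 are tilts of those of population 0. Hence $\mu\chi_n=O(n^{-1/2})$ uniformly in both populations, and
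\[
V\{(\chi_n,-\chi_n)\}^{1/2}\lesssim(nd)^{-1/2}+n^{-1}.
\]
Take $a_0=\chi_n-\psi_0$ and $a_1=-a_0$. Then $a^*=(2h_1a_0,-2h_0a_0)$, and $|2h_k-1|\lesssim|\vartheta||q|$. It follows that $|Da|\lesssim n^{-1/2}$. Applying Lemma \ref{window} to $\psi_0+\psi_1$, we also get $V\{\psi+a^*-(\chi_n,-\chi_n)\}^{1/2}\lesssim e_0$. By \eqref{repair},
\[
R(e_\delta)\lesssim(nd)^{-1/2}+e_0(1+\sn{\chi_n}).
\]
Since $e_0=n^{-1}+n^{-1/4}(nd)^{-1/2}$, Theorem \ref{upper} proves (a).

(b) The tail condition makes $\E\exp(zU_1)$ an entire function of finite order. If it has no zero, Hadamard's factorization theorem shows that it is the exponential of a polynomial. By Marcinkiewicz's theorem \citep[Chapter 7]{lukacs}, a characteristic function of this form is normal or degenerate. So a non-normal $p$ yields a zero $z$. The entire function $s\mapsto\E\exp(zs\Gamma)$ equals one at $s=0$, so its zeros are isolated.

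(c) Tilting a normal error shifts it by $\vartheta\var(U_1)$. Absorb this shift into the lot effect. Then $F_1$ is the image of the lot-effect law under a Markov kernel that does not depend on $\vartheta$. Since $\Gamma$ is bounded and has finite Fisher information, replacing $\vartheta$ by $\vartheta+s$ moves the lot-effect law by $O(s)$ in Hellinger distance. The same is then true of $F_1$, for every $d$. The DRM still holds, and $\Delta$ decreases by at least $s/C$. Take $s$ to be a small multiple of $n^{-1/2}$ and argue as in Theorem \ref{lower}. \qed

\medskip
\emph{Theorem \ref{cosine}.} Here $\psi+\cN$ consists of the pairs $(f,-f)$ with $f$ bounded, $\int_0^1f\,dy=0$ and $\int_0^1yf\,dy=\int_0^1y\psi_0\,dy\ne0$. In terms of the cosine coefficients $f_j$ of $f$,
\[
nV\asymp\sum_{j\ge1}f_j^2(j^{-2\tau}+d^{-1}).
\]
The cosine coefficients of $y$ are proportional to $j^{-2}$ for odd $j$ and vanish for even $j\ge2$. Let $H$ be the ceiling of the minimum in the theorem.

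For the upper bound, take $f$ proportional to the sum of $\cos(\pi jy)$ over odd $j\in[H,2H]$. The constraint makes its nonzero coefficients of order $H$, so $\sn{f}\lesssim H^2$. Thus
\[
nR(1/n)^2\lesssim H^{3-2\tau}+H^3/d+H^4/n\lesssim H^{3-2\tau}.
\]

For the lower bound, let $p_H$ be the de la Vall\'ee Poussin mean, of degree at most $2H$, of the even periodic extension of $y$. Its coefficients are $O(j^{-2})$. The extension has a derivative of bounded variation, so Jackson's theorem \citep{devore} gives approximation errors $O(H^{-3/2})$ in $L^2$ and $O(H^{-2})$ in $L^1$. Splitting $\int yf=\int p_Hf+\int(y-p_H)f$, we obtain
\[
1\lesssim H^{\tau-3/2}(nV)^{1/2}+\min\{H^{-3/2}(ndV)^{1/2},\ H^{-2}\sn{f}\}.
\]
If $H\asymp d^{1/(2\tau)}$, use the first term of the minimum. If $H\asymp n^{1/(2\tau+1)}$, use the second. In both cases $V^{1/2}+\sn{f}/n\gtrsim n^{-1/2}H^{3/2-\tau}$. Since $\sn{f}\lesssim1+\sn{c}$ and $n^{-1}\lesssim n^{-1/2}H^{3/2-\tau}$, this gives the order of $r_n$. The same calculation with $H=\lceil d^{1/(2\tau)}\rceil$ and no penalty gives the order of $R(0)$. \qed

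\end{document}
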